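\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\finish}{\hfill$\square$\medskip}

\begin{document}
\title{\bf Optimal Slicing of a Rectangle\\ and the Eradication Time for Large Control Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contamination spreads with unit speed in a rectangular island with sides $1$ and $b\ge1$, and is removed at a rate of at most $M$ units of area per unit time. We prove that the minimum eradication time is $b/M+J/M^2+o(M^{-2})$ as $M\to\infty$, and we determine $J$ exactly. This coefficient is strictly larger than the one in the isoperimetric lower bound of Bressan, Marchini and Staicu.

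The proof solves the limiting problem, that of optimal slicing, for every rectangle and among all sets of finite perimeter. Up to symmetries there are exactly two solutions. Each contains two curved free arcs issuing from vertices. At distance $s$ from the vertex their curvature is of order $s^{\sigma-1}$, where $(\sigma+1)(\sigma+2)=2\pi/(4-\pi)$. This differs from the exponent previously proposed for free arcs at a corner. Optimal motions for a fixed finite $M$ are not determined.
\end{abstract}

\section{Introduction}

Let a bounded open set $V\subset\mathbb R^2$ represent an island, and let $\Omega(t)\subseteq V$ be the region occupied at time $t$ by an invasive species. We use the model of \cite{BCS,BMS}. A set $\Omega\subset\,]0,T[\,\times V$ of finite perimeter, with inner normal $\nu=(\nu_0,\nu_1,\nu_2)$, is an {\bf admissible motion} with effort $M$ if
\begin{equation}\label{adm}
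\int_{\partial^*\Omega\,\cap\,(]t_1,t_2[\times V)}\max\Big\{-\nu_0+\sqrt{\nu_1^2+\nu_2^2},\ 0\Big\}\,d\mathcal H^2~\le~M(t_2-t_1)
\end{equation}
whenever $0\le t_1<t_2\le T$. Call $T(M)$ the infimum of the times $T$ for which some admissible motion has $\Omega(0)=V$ and $\Omega(T)=\emptyset$.

We write $|E|$ for the area of a set and $P(E;U)$ for its perimeter inside an open set $U$. In the proof of \cite[Theorem 4.1]{BMS} it is shown that
\begin{equation}\label{dido}
T(M)\ge\int_0^{|V|}\frac{da}{M-I_V(a)},\qquad I_V(a)\doteq\min\big\{P(E;V);~E\subseteq V,~|E|=a\big\}.
\end{equation}
This bound is attained, for large $M$, when the isoperimetric sets of $V$ are nested. When they are not, Sections 12--16 of \cite{BMS} study candidates for optimality. Their boundaries consist of circular {\it controlled arcs} and of {\it free arcs}, on which no effort is spent. Two questions are left there: whether such motions can be constructed globally in a polygon, and whether a motion with lower regularity can do better.

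We answer both questions for rectangles, in the limit of large effort. This limit leads to a problem formulated by Bressan \cite{B}.

\begin{definition}
A {\bf slicing} of $V$ is an increasing family of sets $E_a\subseteq V$, $0\le a\le|V|$, with $|E_a|=a$. Its {\bf cost} is $\int_0^{|V|}P(E_a;V)\,da$. Sets are identified if they differ by a null set.
\end{definition}

\begin{itemize}
\item[{\bf (OSP)}] {\bf Optimal Slicing Problem.} {\it Find the slicings of $V$ with least cost.}
\end{itemize}

Here $E_a$ is the region already cleared. From now on
$$V=\,]0,b[\,\times\,]0,1[\,,\qquad b\ge1,\qquad A=(0,1),\qquad C=(0,0).$$
The solution is built from a single curve. Let $\gamma(s)=(x(s),y(s))$ be a curve issuing from $C$, parameterized by arc length, with tangent $(\cos\theta,\sin\theta)$. Set
\begin{equation}\label{radii}
\theta_1\doteq\theta,\qquad\theta_2\doteq\frac\pi2-\theta,\qquad r_1\doteq\frac{x}{\sin\theta_1},\qquad r_2\doteq\frac{y}{\sin\theta_2}.
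\end{equation}
The circular arc which leaves the left side of $V$ perpendicularly and arrives at $\gamma(s)$ tangentially has radius $r_1$ and opening $\theta_1$. We call it the {\it left arc} at $s$. The {\it bottom arc} at $s$ is defined in the same way, and has radius $r_2$ and opening $\theta_2$. The two arcs cut off from the corner $C$ a region of area
\begin{equation}\label{G}
G\doteq xy-\frac12\sum_{i=1,2}r_i^2(\theta_i-\sin\theta_i\cos\theta_i).
\end{equation}
The equation of the free arc is
\begin{equation}\label{ode}
G\,\theta'=\theta_2r_2-\theta_1r_1.
\end{equation}

\begin{theorem}\label{t1}
There is exactly one curve $\gamma^*:[0,L]\to\mathbb R^2$ which starts at $C$, satisfies (\ref{ode}) with $G>0$ and $0<\theta<\pi/2$ for $0<s<L$, and ends on the line $y=1$ with vertical tangent. Its endpoint $(R,1)$ satisfies $0.55\,\pi/4<R<1/2$. Its curvature is positive on $]0,L[$, $\theta(0+)=\pi/4$, and for some $c_0>0$
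\begin{equation}\label{sigma}
\theta'(s)=(c_0+o(1))\,s^{\sigma-1}\quad\hbox{as }s\to0,\qquad(\sigma+1)(\sigma+2)=\frac{2\pi}{4-\pi},\quad\sigma=1.251\ldots
\end{equation}
\end{theorem}

Consider the sets $E^*_a$ whose relative boundaries are, in succession:
\begin{itemize}
\item[(i)] the quarter circles centered at $A$, with radius increasing from $0$ to $R$;
\item[(ii)] the left arc at $s$ followed by $\gamma^*([s,L])$, with $s$ decreasing from $L$ to $0$;
\item[(iii)] the bottom arc at $s$ followed by $\gamma^*([s,L])$, with $s$ increasing from $0$ to $L$;
\item[(iv)] the vertical segments $x=a$, for $R\le a\le b-R$.
\end{itemize}
For $a>b-R$ put $E_a^*=\Theta(V\setminus E^*_{b-a})$, where $\Theta$ is either the reflection across the line $x=b/2$ or the rotation by $\pi$ about the center of $V$.

\begin{theorem}\label{t2}
For every $b\ge1$, the least cost of a slicing of $V$ is
\begin{equation}\label{J}
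J=b-\frac{2R}3+\frac{\pi R^2}6=b-\frac2{3\pi}+\frac2{3\pi}\Big(1-\frac{\pi R}2\Big)^2.
\end{equation}
Up to symmetries of $V$, the optimal slicings are precisely the two families $(E_a^*)$.
\end{theorem}

\begin{theorem}\label{t3}
For every fixed $b\ge1$,
\begin{equation}\label{TM}
T(M)=\frac bM+\frac J{M^2}+o(M^{-2})\qquad\hbox{as }M\to\infty.
\end{equation}
Let $\Omega_n$ be admissible motions with efforts $M_n\to\infty$, which clear $V$ in time $T(M_n)+o(M_n^{-2})$. Then a subsequence of the families $a\mapsto V\setminus\Omega_n(a/M_n)$ converges in $L^1(]0,b[\times V)$ to an optimal slicing.
\end{theorem}

For a rectangle one has $I_V(a)=\min\{\sqrt{\pi a},1,\sqrt{\pi(b-a)}\}$; see \cite{AB}. Hence (\ref{dido}) gives the coefficient $b-2/(3\pi)$, and the last term in (\ref{J}) is exactly the amount by which this coefficient can be raised. Numerically $R\approx0.4695$. For the unit square $J\approx0.8024$, against $0.7878$ from (\ref{dido}).

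The result also limits any regularity theory for {\bf (OSP)}. By (\ref{sigma}), the free arc is not $\mathcal C^{2,\alpha}$ up to the vertex for any $\alpha>\sigma-1$. The local arcs constructed in \cite[Theorem 16.1]{BMS} have a different exponent, equal to $(\pi-2)/(4-\pi)=1.329\ldots$ at a right angle, for every $M$. Remark~\ref{r1} traces the difference to a term missing from the equations used there.

Section 2 reduces the problem to monotone sets and introduces an auxiliary problem on a half strip. In Section 3 we show that the slices solve two obstacle problems with a common obstacle, and we derive a balance law along it. The main step is in Section 4, where each of these slices is proved to contain only one controlled arc. Equation (\ref{ode}) is studied in Section 5, and the half strip problem is solved in Section 6. Theorems~\ref{t2} and~\ref{t3} are proved in Sections 7 and 8.

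The picture of free and controlled arcs is due to \cite{BMS}. So is the principle that their curvatures agree on average, derived in \cite[(14.2)]{BMS} under regularity assumptions. Without geographical constraints, the case of a convex initial set was solved in \cite{BBC}. We use a theorem of Leonardi and Saracco \cite{LS} on isoperimetric subsets of a planar domain, which extends \cite{SZ}. A discrete analogue of {\bf (OSP)} is the optimal numbering of a grid, solved in \cite{MD,FTW}. Those papers also start by reducing to monotone sets. Their perimeter is the lattice one, and the free boundary equation (\ref{ode}) does not arise.

\section{Monotone slicings}

We begin with a one-sided form of Steiner's inequality. For the facts on $BV$ functions and their sections used here, see \cite{AFP,CCF}.

\begin{lemma}\label{rearr}
Let $U=\,]0,b[\,\times\,]0,1[$ with $b\le\infty$, and let $E\subset U$ have finite area and perimeter. Call $m(y)$ the length of its section at height $y$, and set $E^\sharp=\{0<x<m(y)\}$. Then $P(E^\sharp;U)\le P(E;U)$.

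Assume that $b<\infty$, that equality holds, and that $\{0<m<b\}$ is an open interval (possibly empty) on which $m$ is $\mathcal C^1$. Then $E$ is $E^\sharp$ or its mirror image. The same statements hold for vertical sections.
\end{lemma}

\pf Let $N(y)$ be the number of jumps of ${\bf 1}_E(\cdot,y)$. Over any Borel set of heights, the perimeter of $E$ is at least the total variation of the vector measure $(N\,dy,Dm)$. For $E^\sharp$ one has equality, with $N$ replaced by the characteristic function of $\{0<m<b\}$. Since $N\ge1$ on this set, the inequality follows.

By the coarea formula, the part of $\partial^*E$ where the normal is not vertical already contributes at least $\int\sqrt{N^2+(m')^2}\,dy$. In the case of equality, over the interval $\{0<m<b\}$ we thus have $N=1$ a.e., and there is no horizontal boundary. Each section is then attached to one of the two vertical sides. A change of side would create a horizontal boundary segment. \finish

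A set is {\bf monotone} if it has the form $\{0<x<\psi(y)\}$ with $\psi$ nondecreasing. Pushing horizontal sections to the left, and then vertical sections upward, preserves areas and inclusions. It therefore turns any slicing into a monotone one, at no greater cost.

Let $S\doteq\,]0,\infty[\,\times\,]0,1[$. For $X>0$ define
$$c(X)\doteq\inf\Big\{\int_0^XP(E_a;S)\,da\,;~~E_a\subset S\hbox{ increasing},~|E_a|=a\Big\}.$$
The corresponding value for a half strip of width $w$ is $c_w(X)=w^3c(X/w^2)$.

\begin{lemma}\label{scal}
The infimum $c(X)$ is attained by a monotone slicing, and $c(X)<X$. Moreover $c_w\ge c$ for $w\ge1$, and
\begin{equation}\label{incr}
c(X)-c(X')\le\int_{X'}^X\sqrt{\pi a}\,da\qquad\hbox{for }0\le X'<X.
\end{equation}
\end{lemma}

\pf {\bf 1.} Along a minimizing sequence of monotone slicings, the functions $\psi_a(y)$ are nondecreasing in both variables and bounded by $X/(1-y)$. A subsequence converges a.e. A monotone set $F$ lies in $\{x\le|F|+P(F;S)\}$, so no area is lost in the limit. Lower semicontinuity and Fatou's lemma give a minimizer.

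Filling $]0,\ve[\,\times\,]0,1[$ from the top down costs $\ve^2+\ve/2$. Continuing with vertical segments, for small $\ve$ we get $c(X)<X$.

\step2 Let $F=\{0<x<\psi(y)\}$ be monotone in $S_w=\,]0,\infty[\,\times\,]1-w,1[$, with $w>1$. Let $\widetilde F\subset S$ be the monotone set with profile $\widetilde\psi=\psi+|F\setminus S|$. This operation preserves areas and inclusions. If $|F\setminus S|>0$, then $\psi>0$ on $]0,1[$ and the boundary inside $S$ is merely translated. Hence
\begin{equation}\label{strict}
P(\widetilde F;S)\le P(F;S_w),\qquad\hbox{with strict inequality if }\widetilde\psi(0+)>0,
\end{equation}
since in the last case $F$ has some boundary in $\{y\le0\}$. This proves $c_w\ge c$.

It follows that $c(X)/X^{3/2}$ is nonincreasing. For small $X$, quarter discs show that this ratio is at most $\frac23\sqrt\pi$. These two facts imply (\ref{incr}). \finish

\section{Two obstacle problems and a balance law}

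Fix $X>0$ and a monotone minimizer $E_a=\{0<x<\psi_a(y)\}$ for $c(X)$. The relative boundary $\Gamma_a$ is a curve depending continuously on $a$. We orient it so that both coordinates are nondecreasing. Curvature is counted positive where $E_a$ is convex. The corner $C$ is passed at
$$a_0\doteq\sup\{a\in[0,X];~\psi_a(0+)=0\}.$$
For $a>a_0$ the perimeter is at least $1$, so $a_0>0$ by Lemma~\ref{scal}. For $a<a_0$ it equals the perimeter in the quadrant $Q=\{x>0,\,y<1\}$. By the isoperimetric inequality,
\begin{equation}\label{quad}
P(E_a;S)=P(E_a;Q)\ge\sqrt{\pi a}\qquad\hbox{for }a<a_0.
\end{equation}
{\it In this section and the next we assume $a_0<X$.} We write $E,\Gamma,\psi$ for $E_{a_0},\Gamma_{a_0},\psi_{a_0}$, and set $d=\psi(1-)$, $D=(d,1)$. Here $d<\infty$, because $E$ lies in a monotone set of finite perimeter.

We need the following result \cite[Theorems 2.3--2.5]{LS}.

\begin{itemize}
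\item[{\bf (LS)}] {\it Let $O$ be a Jordan domain with $|\partial O|=0$ and inradius $\rho$. Assume that, for each $r\in\,]0,\rho]$, the centers of the discs of radius $r$ contained in $O$ form a path connected set. Then $\min\{P(F;\mathbb R^2);~F\subseteq O,~|F|=a\}$ is a convex function of $a\in[\pi\rho^2,|O|]$. Minimizers can be chosen so that they increase with $a\in[0,|O|]$.}
\end{itemize}
The last assertion follows from the description of the minimizers as unions of discs, given in Theorem 2.3 of that paper.

\begin{lemma}\label{obst}
Let $a_+\doteq\min\{X,d\}$. Then $a_+>a_0$, and there is $a_-\in\,]0,a_0]$ such that the following holds, with $W_1\doteq\,]a_-,a_0[$ and $W_2\doteq\,]a_0,a_+[$.
\begin{itemize}
\item[(i)] $\Gamma$ joins $C$ to $D$ within $S$. The function $I(a)\doteq P(E_a;S)$ is absolutely continuous on $[0,X]$. We set $\kappa\doteq I'$.
\item[(ii)] $\Gamma_a$ is a quarter circle centered at $A$ exactly when $0<a\le a_-$. It is a vertical segment when $a\ge d$.
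\item[(iii)] $\kappa$ is continuous and nondecreasing on each $W_i$, positive on $W_1$ and negative on $W_2$. If $X<d$, then $\kappa(X-)<0$.
\item[(iv)] For $a\in W_1$, the set $E_a$ minimizes $P(F;S)-\kappa(a)|F|$ under small local perturbations with $F\subseteq E$. For $a\in W_2$ the same holds with $F\supseteq E$.
\end{itemize}
\end{lemma}

\pf {\bf 1.} Reflect $E$ across the two sides through $A$. This gives a Jordan domain $O$ with rectifiable boundary, which is Steiner symmetric with respect to both sides. A disc contained in $O$ stays in $O$ when its center moves toward either axis of symmetry. Hence {\bf (LS)} applies. Symmetrizing the nested minimizers and keeping one quarter, we obtain nested minimizers for
$$I_1(a)\doteq\min\{P(F;Q);~F\subseteq E,~|F|=a\}.$$
These sets may replace $E_a$ for $a<a_0$. By optimality $P(E_a;Q)=I_1(a)$ for a.e.\ $a<a_0$, and then for every $a\le a_0$ by lower semicontinuity.

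Set $a_-=\pi\rho^2/4$. On $[0,a_-]$ one has $I_1=\sqrt{\pi a}$ and the sets $E_a$ are quarter discs. On $[a_-,a_0]$ the function $I_1$ is convex and continuous. Since $I_1\ge\sqrt{\pi a}$, its slope there is at least $1/\rho$.

\step2 For $a\ge a_0$ let $I_2(a)$ be the least length of the graph of a function $\phi\in BV(0,1)$ with $\phi\ge\psi$ and $\int\phi=a$. This problem is convex, and so is $I_2$. Moreover $I_2>1$ for $a<d$, and $I_2=1$ for $a\ge d$. Hence the slopes of $I_2$ are negative on $]a_0,d[$.

For $k<0$, consider the minimizers of $[\hbox{length}]-k\int\phi$ subject to $\phi\ge\psi$. They are bounded by $d$. Replacing two functions by their maximum and minimum does not increase the sum of the lengths. Therefore minimizers for different $k$ are ordered, and for each $k$ there is a smallest and a largest one. Interpolating linearly between these two, we get nested minimizers for $I_2$. As before, the graph of $\psi_a$ has length $I_2(a)$ for every $a\in[a_0,X]$, and $I_2$ is continuous there.

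\step3 Let $k$ be a subgradient of $I_i$ at $a\in W_i$. Then (iv) holds with $k$ in place of $\kappa(a)$; for $i=2$, Lemma~\ref{rearr} reduces the competitors to subgraphs. Thus the nonempty set $\Gamma_a\setminus\Gamma$ consists of circular arcs of curvature $k$. The subgradient is therefore unique, which gives (iii).

\step4 Suppose $\psi(0+)=x_0>0$. For $a\in W_1$, the part of $\Gamma_a$ in $\{x<x_0\}$ does not touch $\Gamma$, so it is an arc of curvature at least $1/\rho$. As $a\uparrow a_0$ it converges to the segment $[0,x_0]\times\{0\}$, which is impossible. Hence $\psi(0+)=0$, and in particular $a_0<d$.

Suppose $\psi=0$ on $]0,y_0[$. For $a\in W_2$, the part of $\Gamma_a$ in $\{y<y_0\}$ is an arc whose curvature stays away from zero as $a\downarrow a_0$. It converges to a segment, which is again impossible.

Thus $\Gamma$ joins $C$ to $D$ within $S$, and both $I_1(a_0)$ and $I_2(a_0)$ equal its length. This proves (i). \finish

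We call the components of $\Gamma_a\setminus\Gamma$ the {\bf controlled arcs}. For $a\in W_1$, a controlled arc ending on $\partial S$ is perpendicular to the left or top side. Otherwise one could cut off an acute corner of $E_a$, against (iv). For $a\in W_2$ the same holds at the bottom side, where an acute corner of the complement could be filled.

In the coordinates $\xi=(x+y)/\sqrt2$, $\eta=(x-y)/\sqrt2$, each $\Gamma_a$ is the graph of a $1$-Lipschitz function $\eta=v_a(\xi)$, and $E_a$ lies below it. Let $v=v_{a_0}$, defined on $[0,\xi_D]$. Set
$$w_a\doteq\frac{v_a'}{\sqrt{1+(v_a')^2}},\qquad K_a\doteq\{\xi\in\,]0,\xi_D[\,;~v_a(\xi)=v(\xi)\},\qquad K^i\doteq\bigcup_{a\in W_i}K_a.$$
The curvature of $\Gamma_a$ is the distribution $-w_a'$. The contact sets $K_a$ are relatively closed, and they increase as $a$ approaches $a_0$ from either side. Define
$$\alpha_1(\xi)\doteq\inf\{a\in W_1;~\xi\in K_a\},\qquad\alpha_2(\xi)\doteq\sup\{a\in W_2;~\xi\in K_a\},$$
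with the value $a_0$ if the set is empty. Then $\alpha_1$ is lower and $\alpha_2$ is upper semicontinuous.

\begin{lemma}\label{bal}
Almost every $a\in W_1\cup W_2$ is {\bf regular}, meaning that $w_a$ is locally absolutely continuous and $\Gamma_a$ meets the top side perpendicularly. There is a function $\omega$ such that $\omega=-w_a'$ a.e.\ on $K_a$, for every regular $a$. At a.e.\ $\xi\in K^1\cup K^2$ one has
\begin{equation}\label{balance}
\int_{\alpha_1(\xi)}^{a_0}\big(\kappa(a)-\omega(\xi)\big)\,da=\int_{a_0}^{\alpha_2(\xi)}\big(\omega(\xi)-\kappa(a)\big)\,da,
\end{equation}
and both integrands are nonnegative. Both $K^1$ and $K^2$ are dense in $]0,\xi_D[$.
\end{lemma}

\pf {\bf 1.} Let $Z$ be a smooth vector field such that $\Phi_\ve={\rm id}+\ve Z$ maps $S$ diffeomorphically onto itself for small $|\ve|$. The sets $\Phi_\ve(E_a)$ are nested. Calling $m_\ve(a)$ their areas, we get a slicing with cost $\int_0^XP(\Phi_\ve(E_a);S)\,m_\ve'(a)\,da$.

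We restore the final area $X$, either by stopping earlier or by translating the last curve to the right. This changes the cost by $I(X)(X-m_\ve(X))+o(\ve)$. Denote by $\delta$ the derivative at $\ve=0$. Optimality and an integration by parts give
\begin{equation}\label{stat}
\int_0^X\big(\delta P(E_a;S)-\kappa(a)\,\delta|E_a|\big)\,da=0.
\end{equation}

\step2 By Lemma~\ref{obst}(iv), the distributions
$$\mu_a\doteq\kappa(a)+w_a'\quad(a\in W_1),\qquad\mu_a\doteq-\kappa(a)-w_a'\quad(a\in W_2)$$
are nonnegative measures supported on $K_a$. Take $Z$ parallel to the $\eta$ axis, with compact support in $S$. Quarter circles and vertical segments do not contribute to (\ref{stat}), and we obtain
\begin{equation}\label{meas}
\int_{W_1}\mu_a\,da=\int_{W_2}\mu_a\,da.
\end{equation}
Hence $\mu_a$ is concentrated on $K^1\cap K^2$ for a.e.\ $a$.

The function $v_a$ is semiconvex for $a\in W_1$ and semiconcave for $a\in W_2$. Let $a\in W_1$ and $\xi\in K_a\cap K^2$. At this point $v_a$ is touched from above by a semiconcave function, so
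$$v_a(\xi+h)+v_a(\xi-h)-2v_a(\xi)\le{\rm const}\cdot h^2.$$
Thus $\mu_a$ has finite upper density at $\xi$. A singular measure gives no mass to the set of such points. Therefore $\mu_a$ is absolutely continuous for a.e.\ $a\in W_1$, and likewise for a.e.\ $a\in W_2$.

For two such values $a,a'$ we have $w_a=w_{a'}$, and hence $w_a'=w_{a'}'$, a.e.\ on $K_a\cap K_{a'}$. This defines $\omega$. Now (\ref{balance}) follows from (\ref{meas}) and Fubini's theorem.

\step3 Take $Z=(x\zeta_h(y),0)$, where $\zeta_h$ is nondecreasing, vanishes for $y\le1-h$, and $\zeta_h(1)=1$. If $\theta$ is the angle of the tangent to $\Gamma_a$, then
$$\delta P(E_a;S)=\int_{\Gamma_a}\zeta_h\cos^2\theta\,ds+\int_{\Gamma_a}x\cos\theta\,\zeta_h'(y)\,dy.$$
As $h\to0$, the first integral and $\delta|E_a|$ tend to zero boundedly. The second integral is nonnegative. For $a\in W_1\cup W_2$ it tends to the value of $x\cos\theta$ at the top endpoint, which exists because $w_a+\kappa(a)\xi$ is monotone. By (\ref{stat}) and Fatou's lemma, this value vanishes for a.e.\ $a$.

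\step4 Suppose an open interval misses $K^1$ or $K^2$. By (\ref{meas}), a.e.\ $\mu_a$ vanishes on it. The corresponding part of $\Gamma$ is then a limit of arcs of positive curvature, as $a\uparrow a_0$. It is also a limit of arcs whose curvature is negative and bounded away from zero, as $a\downarrow a_0$. This is a contradiction. \finish

\section{The structure of the slices}

So far a slice could have infinitely many controlled arcs. We exclude this by pairing it with a slice on the other side of $\Gamma$.

\begin{lemma}\label{pair}
Let $a\in W_1$ be regular, with $K_a\ne\emptyset$. Then there is $\bar a\in[a_0,a_+]$ such that $K_{\bar a}\supseteq K_a$ and the curvature of $\Gamma_{\bar a}$ is at most $\kappa(a)$.

Similarly, let $a\in W_2$ be regular, with $K_a\neq\emptyset$. Then there is $\bar a\in[a_-,a_0]$ such that $K_{\bar a}\supseteq K_a$ and the curvature of $\Gamma_{\bar a}$ is at least $\kappa(a)$.
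\end{lemma}

\pf {\bf 1.} We prove the first statement. The second follows by exchanging the two sides and reversing the signs of all curvatures. Set
$$k\doteq\kappa(a),\qquad\Lambda\doteq\int_{W_1}(\kappa-k)_+\,.$$
If $\Lambda=0$, all slices in $W_1$ have curvature at most $k$. So does their limit $\Gamma$, and we take $\bar a=a_0$. Assume from now on that $\Lambda>0$.

\step2 Let $\xi_0\in K_a$, and let $a'\in W_1$ be regular with $k'\doteq\kappa(a')>k$. Then $K_{a'}$ has positive measure in every neighborhood of $\xi_0$. Otherwise $\Gamma_{a'}$ would locally be an arc of curvature $k'$, touching from above the curve $\Gamma_a$, whose curvature is at most $k$.

At a.e.\ $\xi\in K_{a'}$ one has $\omega\le k'$ and $\alpha_1\le a'$. Hence (\ref{balance}) gives
$$\int_{a_0}^{\alpha_2(\xi)}(k'-\kappa)\ge\int_{a_0}^{\alpha_2(\xi)}(\omega-\kappa)=\int_{\alpha_1(\xi)}^{a_0}(\kappa-\omega)\ge\int_{W_1}(\kappa-k')_+\,.$$
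Let $\xi\to\xi_0$, using the upper semicontinuity of $\alpha_2$. Then let $k'\downarrow k$, using the continuity of $\kappa$. We obtain $\int_{a_0}^{\alpha_2(\xi_0)}(k-\kappa)\ge\Lambda$. Since $k-\kappa>0$ on $W_2$, there is a unique $\bar a\in\,]a_0,a_+]$ with
\begin{equation}\label{abar}
\int_{a_0}^{\bar a}(k-\kappa)=\Lambda,
\end{equation}
and $\alpha_2\ge\bar a$ on $K_a$. Thus $K_{\bar a}\supseteq K_a$.

\step3 Let $a''\in\,]a_0,\bar a[$ be regular. At a.e.\ point of $K_{a''}$ where $\omega>k$, (\ref{balance}) yields
$$\int_{a_0}^{a''}(\omega-\kappa)\le\int_{\alpha_1}^{a_0}(\kappa-\omega)\le\Lambda.$$
By (\ref{abar}) this means $(a''-a_0)(\omega-k)\le\int_{a''}^{\bar a}(k-\kappa)$. Off $K_{a''}$ the curvature of $\Gamma_{a''}$ is negative. Hence this curvature is everywhere at most $k+o(1)$ as $a''\uparrow\bar a$, and the bound passes to the limit. \finish

\begin{proposition}\label{one}
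For every regular $a$, the curve $\Gamma_a$ consists of a single controlled arc, followed by a terminal portion of $\Gamma$. This arc is a left arc of $\Gamma$ if $a\in W_1$, and a bottom arc if $a\in W_2$.
\end{proposition}

\pf {\bf 1.} Let $a\in W_1$, and suppose a controlled arc joins two points $\xi'<\xi''$ of $K_a$. Take $\bar a$ from Lemma~\ref{pair}. On $[\xi',\xi'']$ the function $w_{\bar a}-w_a$ is nondecreasing, and it has the sign of $(v_{\bar a}-v_a)'$. Since $v_{\bar a}-v_a$ vanishes at both ends, it is nonpositive. This contradicts $v_a<v\le v_{\bar a}$. The case $a\in W_2$ is symmetric. Hence $K_a$ is connected for every regular $a$.

\step2 An arc of negative curvature which ends perpendicularly on the top side is not monotone. Hence $K_a=[\xi_a,\xi_D[$ for regular $a\in W_2$, where $\xi_a>0$ because $E_a\neq E$. By density, $K^2=\,]0,\xi_D[$. It follows that $\alpha_2$ is nondecreasing and larger than $a_0$. Moreover the tangent angle $\theta$ of $\Gamma$ is locally absolutely continuous, with $d\theta/ds=\omega$, and it tends to $\pi/2$ at $D$.

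\step3 Let $a\in W_1$. Then $K_a\ne\emptyset$, since otherwise $\Gamma_a$ would be a quarter circle centered at $A$. Suppose that $\Gamma_a$ ends with a controlled arc, of curvature $k$, starting at a point $\xi'\in K_a$ with height $y'$. This arc is perpendicular to the top side and tangent to $\Gamma$, so $\cos\theta=k(1-y')$ at $\xi'$.

By Lemma~\ref{pair} and step 2, beyond $\xi'$ the curve $\Gamma$ coincides with $\Gamma_{\bar a}$, and hence $\omega\le k$ there. On this part of $\Gamma$,
$$\int(k-\omega)\sin\theta\,ds=k(1-y')-\cos\theta\big|_{\xi'}=0.$$
Thus $\omega=k$ wherever $\sin\theta>0$. Since $\Gamma$ differs from the controlled arc, it must consist of a horizontal segment followed by a translate of that arc.

Now write (\ref{balance}) in the form
\begin{equation}\label{mean}
(\alpha_2-\alpha_1)\,\omega=\int_{\alpha_1}^{\alpha_2}\kappa(a)\,da=I(\alpha_2)-I(\alpha_1).
\end{equation}
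Beyond $\xi'$ both $\alpha_1$ and $\alpha_2$ are nondecreasing, by steps 1 and 2. In view of the signs of $\kappa$, the right hand side is nonincreasing. It cannot vanish on the segment and be positive on the arc that follows. This contradiction shows that $K_a=[\xi_a,\xi_D[$ in this case too. \finish

Parameterize $\Gamma$ by arc length, as $\gamma:[0,L]\to\overline S$, and regard $\alpha_1,\alpha_2$ as functions of $s$. Then $\alpha_1<a_0$ is nonincreasing and $\alpha_2>a_0$ is nondecreasing. Approximate $\alpha_i(s)$ from both sides by regular values. Proposition~\ref{one} gives $s_1\in\,]0,L]$ with the following properties.
\begin{itemize}
\item For $0<s<L$, the slice $\Gamma_{\alpha_1(s)}$ is the left arc at $s$ followed by $\gamma([s,L])$. In particular $\theta>0$, and $\theta'\le1/r_1$ a.e.
\item For $0<s<s_1$, the slice $\Gamma_{\alpha_2(s)}$ is the bottom arc at $s$ followed by $\gamma([s,L])$. In particular $\theta<\pi/2$.
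\item As $s\uparrow s_1$ these last curves converge to $\Gamma_{a_+}$, and $\alpha_2(s)=a_+$ for $s\ge s_1$.
\end{itemize}
Let $m_i\doteq|\alpha_i-a_0|$, and let $\ell_i(s)$ be the length of $\Gamma_{\alpha_i(s)}$ up to the point $\gamma(s)$. Then (\ref{mean}) becomes
\begin{equation}\label{ode2}
(m_1+m_2)\,\theta'=\ell_2-\ell_1,\qquad0<s<L.
\end{equation}
For $s<s_1$ one has $\ell_i=\theta_ir_i$ and $m_1+m_2=G$, so this is equation (\ref{ode}). For $s>s_1$ one has $m_2'=0$ and $\ell_2'=1$. Moreover, by (\ref{mean}),
\begin{equation}\label{tail}
\ell_2-\ell_1\quad\hbox{is nondecreasing on }[s_1,L].
\end{equation}

\section{The equation of the free arc}

Let $\gamma$ be any curve issuing from $C$ which satisfies (\ref{ode}) on an interval $]0,s_1[$, with $G>0$ and $0<\theta<\pi/2$. It is analytic there. Put $\omega=\theta'$ and
$$u\doteq\theta-\frac\pi4,\qquad q\doteq x\cos\theta+y\sin\theta,\qquad z\doteq\frac{x\sin\theta-y\cos\theta}{q},$$
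$$f(\theta)\doteq1-\theta\cot\theta,\qquad g(u)\doteq f\Big(\frac\pi4+u\Big)-f\Big(\frac\pi4-u\Big)=\sum_{n\ \rm odd}g_nu^n.$$
The Taylor coefficients of $f$ at the origin are nonnegative. Hence all $g_n$ are positive, and the series converges for $|u|<3\pi/4$. One computes
$$g_1=\pi-2,\qquad g_3=\frac{4\pi-12}3,\qquad g(\pi/4)=1,\qquad g'(\pi/4)=\frac\pi2.$$
With $\ell_i=\theta_ir_i$, differentiation of (\ref{radii}) gives
\begin{equation}\label{dl}
1-\ell_1'=(1-\omega r_1)f(\theta_1),\qquad1-\ell_2'=(1+\omega r_2)f(\theta_2).
\end{equation}
Moreover $q'=1-\omega qz$, $(qz)'=\omega q$, and
\begin{equation}\label{rz}
r_1=q(\cot\theta_1+z),\qquad r_2=q(\cot\theta_2-z).
\end{equation}
It follows that $\ell_2-\ell_1=q\widehat H$ and $G=q^2\widehat G$, where
$$\widehat H=g(u)-\frac\pi2z,\qquad\widehat G=\frac\pi4-\frac{g'(u)}2+zg(u)-\frac\pi4z^2.$$

\begin{lemma}\label{phase}
One has $u(0+)=0$. Either $u\le0$ and $z\le0$ on all of $]0,s_1[$, or $u>0$ and $\omega>0$ on all of $]0,s_1[$. In the second case $\gamma$ is an initial part of a curve which is unique up to dilations. Moreover (\ref{sigma}) holds, and
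\begin{equation}\label{barrier}
0.55\,u<z<\frac2\pi\,u,\qquad\widehat H>0\qquad\hbox{for }0<s\le s_1.
\end{equation}
\end{lemma}

\pf {\bf 1.} Differentiating (\ref{ode}) and using (\ref{dl}), we find
$$(Gu')'+\big(r_1f(\theta_1)+r_2f(\theta_2)\big)u'=g(u).$$
At a critical point, $u''$ has the sign of $u$. Thus $u$ has no positive local maximum and no negative local minimum. It is therefore monotone near $s=0$, with a limit $u_0$.

As $s\to0$ we have $(\ell_2-\ell_1)/s\to g(u_0)$, while $G\le xy\le s^2$. If $u_0\ne0$, then $|u'|\ge{\rm const}/s$, which is not integrable. Hence $u_0=0$. The sign property of $u''$ now shows that either $u\equiv0$, or $u'$ never vanishes. Since $(qz)'=qu'$, the function $z$ has the sign of $u$.

\step2 In the variable $\tau$ defined by $d\tau=ds/q$, we get the autonomous system
\begin{equation}\label{sys}
\frac{du}{d\tau}=\frac{\widehat H}{\widehat G},\qquad\frac{dz}{d\tau}=(1+z^2)\frac{\widehat H}{\widehat G}-z.
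\end{equation}
As $s\to0$, one has $q/s\to1$, $\tau\to-\infty$ and $(u,z)\to(0,0)$. At the origin $\widehat G=1-\pi/4$, and the Jacobian matrix has trace $-3$ and determinant $-4(\pi-2)/(4-\pi)$. Its eigenvalues are $\sigma$ and $-\sigma-3$, with $\sigma$ as in (\ref{sigma}).

If $u>0$, the orbit therefore lies on one branch of the unstable manifold. Along it $z/u\to\sigma/(\sigma+1)=0.5558\ldots$, and $du/d\tau$ is asymptotic to a positive multiple of $e^{\sigma\tau}$. The equation $d(\ln q)/d\tau=1-z\,du/d\tau$ determines $q$ up to a constant factor, and shows that $qe^{-\tau}$ has a positive limit. This proves uniqueness up to dilations, and (\ref{sigma}).

\step3 Regard $z$ as a function of $u\in\,]0,\pi/4]$. Then (\ref{sys}) becomes
\begin{equation}\label{abel}
\Big(g-\frac\pi2z\Big)\Big(1-\frac{dz}{du}\Big)=z\Big(\frac\pi4-\frac{g'}2\Big)+\frac\pi4z^3.
\end{equation}
At a point where $z=ku$ this reads $\widehat H\,(k-dz/du)=uN_k(u)$, with
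$$N_k(u)=\frac\pi4k(3-2k)+\frac\pi4k^3u^2-\sum_{n\ \rm odd}\Big(1-k+\frac{nk}2\Big)g_nu^{n-1}.$$
For $k=0.55$ the first two coefficients are $-0.0069\ldots$ and $-0.110\ldots$, so $N_k<0$. For $k=2/\pi$, observe that $N_k$ is a concave function of $u^2$, with
$$N_k(0)=0.085\ldots>0,\qquad\frac\pi4N_k\Big(\frac\pi4\Big)=\frac\pi{32}-\Big(1-\frac2\pi\Big)\Big(1-\frac\pi4\Big)=0.020\ldots>0.$$
Hence $N_k>0$ on $[0,\pi/4]$. The orbit starts strictly between the lines $z=0.55u$ and $z=2u/\pi$, where $\widehat H\ge(\pi-3)u>0$. These signs exclude a first contact with either line. \finish

\begin{remark}\label{r1}{\rm
For finite $M$, the counterpart of (\ref{mean}) is the identity \cite[(14.2)]{BMS}. At a point where the maximal free arc has curvature $\omega$, one side of this identity is $\int_{t_1}^{t_2}\omega(1+t\omega)^{-1}dt$. Its derivative along the arc contains the contributions of $t_1$ and $t_2$, and also the term
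$$\omega'\int_{t_1}^{t_2}\frac{dt}{(1+t\omega)^2}.$$
This term is absent from the differential equations in Sections 14.2 and 15.1 of \cite{BMS}. A solution of those equations is thus compatible with (14.2) only if its curvature is constant.

Near a vertex with opening $\pi-2\beta$, the missing term has the same order as those retained. If it is formally restored in the leading order computation of \cite[Section 15.1]{BMS}, the exponent becomes the positive root of
$$(\sigma+1)(\sigma+2)=\frac{2\beta}{\cot\beta-\beta\cot^2\beta}$$
for every $M$. For $\beta=\pi/4$ this agrees with (\ref{sigma}). This formal calculation is not used below.}
\end{remark}

\begin{remark}{\rm
From (\ref{abel}) one finds $z\approx0.55581\,u+0.06193\,u^3+0.00903\,u^5+0.00141\,u^7$. At $u=\pi/4$ this gives the approximate value of $R$ quoted in Section 1. The proofs use only the bounds (\ref{barrier}).}
\end{remark}

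\section{Solution of the problem on a half strip}

We first treat minimizers which reach the stage of vertical segments.

\begin{lemma}\label{complete}
Consider a monotone minimizer for $c(X)$ with $a_0<X$ and $d\le X$. Then $\Gamma$ has all the properties of $\gamma^*$ in Theorem~\ref{t1}, with $R=d$. The slices are those listed in (i)--(iii) of Section 1, followed by vertical segments, and
\begin{equation}\label{cX}
c(X)=X-\frac R3+\frac{\pi R^2}{12}=X-\frac1{3\pi}+e_0,\qquad e_0\doteq\frac{(1-\pi R/2)^2}{3\pi}<0.011.
\end{equation}
\end{lemma}

\pf {\bf 1.} Since $\Gamma_{a_+}$ is the segment $x=d$, we have $\theta(s_1)=\pi/2$. So the second case of Lemma~\ref{phase} holds, and $\ell_2-\ell_1>0$ at $s_1$. If $s_1<L$, then (\ref{ode2}) and (\ref{tail}) would force $\theta$ to exceed $\pi/2$. Hence $s_1=L$. At this point $q=1$ and $z=d$, so (\ref{barrier}) gives the bounds on $R$ and $e_0$. The description of the slices was obtained in Section 4.

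\step2 Let ${\bf p}=(x,y)$, and let ${\bf n}$ and $\omega_a$ be the outer normal and the curvature of $\Gamma_a$. Call $(x_a,1)$ the endpoint of this curve. Since $\Gamma_a$ meets the sides perpendicularly, the divergence theorems on $\Gamma_a$ and on $E_a$ give
$$I(a)=\int_{\Gamma_a}\omega_a\,{\bf p}\cdot{\bf n}\,ds+1,\qquad2a=\int_{\Gamma_a}{\bf p}\cdot{\bf n}\,ds+x_a.$$
Subtract $\kappa(a)$ times the second identity from the first, and integrate over $a\in[0,R]$. The integrals over the curves cancel by (\ref{balance}). Since $I(R)=1$, we obtain
$$3\int_0^RI\,da-2R=R-\int_0^R\kappa(a)x_a\,da.$$
For $a<\pi R^2/4$ one has $\kappa x_a=1$. Afterwards $x_a=R$, while $I$ goes from $\pi R/2$ to $1$. The last integral is thus $R-\pi R^2/4$. Adding the cost $X-R$ of the vertical segments gives (\ref{cX}). \finish

\noindent{\bf Proof of Theorem~\ref{t1}.} Take a monotone minimizer for $X=2$. If $a_0=2$, then (\ref{quad}) gives $c(2)>2$, against Lemma~\ref{scal}. So $a_0<2$. By Section 4, $E$ contains the quarter disc of radius $d$. Hence $\pi d^2/4<2$ and $d<2$. Lemma~\ref{complete} now provides the curve, and Lemma~\ref{phase} shows that it is unique. \finish

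Stopping this slicing, or prolonging it by vertical segments, we obtain
\begin{equation}\label{upper}
c(X)\le X-\frac1{3\pi}+e_0\qquad\hbox{for all }X\ge R.
\end{equation}
To cover rectangles close to a square we need equality down to $X=1/2$. We must therefore exclude minimizers whose last slice still leans on $\Gamma$.

\begin{proposition}\label{half}
For $X\ge1/2$, every monotone minimizer satisfies $a_0<X$ and $d\le X$. Hence it is unique, and (\ref{cX}) holds.
\end{proposition}

\pf {\bf 1.} If $a_0=X$, then by (\ref{quad})
$$c(X)-X+\frac1{3\pi}\ge\frac23\sqrt\pi X^{3/2}-X+\frac1{3\pi}>0.023.$$
Indeed, the middle term increases for $X\ge1/\pi$ and exceeds $0.023$ at $X=1/2$. This contradicts (\ref{upper}).

Assume from now on that $a_0<X<d$. Set
$$p\doteq I(X),\qquad m\doteq m_2(s_1)=X-a_0,\qquad\vp\doteq\theta_2(s_1).$$
Since $\kappa(X-)<0$, we have $0<\vp<\pi/2$. We shall prove that $X<1/2$.

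\step2 The area between $\Gamma$ and the left arc is
$$m_1=\int_0^sxy'\,ds+\frac{x^2\cot\theta}2-\frac{\theta r_1^2}2.$$
Together with (\ref{dl}), this gives $\theta_1m_1'=\ell_1(1-\ell_1')$. In the same way $\theta_2m_2'=\ell_2(1-\ell_2')$ for $s<s_1$, and this is trivially true for $s>s_1$. By (\ref{ode2}), the two sides of
\begin{equation}\label{first}
\theta_1m_1+\frac{\ell_1^2}2=\theta_2m_2+\frac{\ell_2^2}2
\end{equation}
have the same derivative. Both vanish at $s=0$, so (\ref{first}) holds on $[0,L]$. At $s=L$ it yields $a_0=p^2/\pi$. Hence
\begin{equation}\label{Xpm}
X=\frac{p^2}\pi+m.
\end{equation}

\step3 We have $I\ge\sqrt{\pi a}$ on $[0,a_0]$ and $I\ge p$ on $[a_0,X]$. Therefore $c(X)\ge pX-p^3/(3\pi)$. This expression increases with $p$ as long as $p^2\le\pi X$. If $p\ge1.072$, it follows that
$$c(X)-X+\frac1{3\pi}\ge\frac{0.072}2-\frac{1.072^3-1}{3\pi}>0.0113,$$
against (\ref{upper}). Thus $p^2/\pi<0.366$, and (\ref{Xpm}) forces
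\begin{equation}\label{mlarge}
m>0.134.
\end{equation}

\step4 The normal line to $\Gamma$ meets the $y$ axis at height $q/\sin\theta$. This height has derivative $(1-\omega r_1)/\sin\theta\ge0$, and equals $1$ at $s=L$. Hence $q\le\cos\vp$ at $s=s_1$.

At $s=s_1$, the two numbers $m_i+\theta_ir_i^2/2$ add up to $q^2(\tan\vp+\cot\vp)/2$, the area of the triangle cut off by the normal line. By (\ref{first}) they are inversely proportional to $\theta_1,\theta_2$. Using (\ref{rz}) we get
\begin{equation}\label{mB}
m=q^2B\le B\cos^2\vp,\qquad B\doteq\Big(\frac12-\frac\vp\pi\Big)(\tan\vp+\cot\vp)-\frac\vp2(\cot\vp-z)^2.
\end{equation}

\step5 Suppose $\vp\ge\pi/4$. Then $z\le0$ by Lemma~\ref{phase}. With $t=\cot\vp\le1$ we have $\pi/2-\vp\le t$, and so $B\le(1+t^2)/\pi-\pi t^2/8$. Hence
$$m\le\frac{t^2}\pi-\frac{\pi t^4}{16}\le\frac4{\pi^3}<0.13,$$
against (\ref{mlarge}).

\step6 Suppose $\vp<\pi/4$. By (\ref{barrier}), $z<\bar z\doteq\frac12-\frac{2\vp}\pi<\cot\vp$. Therefore
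$$B\le\frac{\tan\vp}2+\frac{f(\vp)\cot\vp}2-\frac1\pi\,\frac{2\vp}{\sin2\vp}+\bar z\big(1-f(\vp)\big)-\frac{\vp\bar z^2}2.$$
On $[0,\pi/4]$ the Taylor series give
$$\tan\vp\le\vp+0.45\vp^3,\qquad\frac{2\vp}{\sin2\vp}\ge1+\frac{2\vp^2}3,\qquad0\le f(\vp)-\frac{\vp^2}3\le\frac{\vp^4}{40}.$$
The last bound implies $f\cot\vp=(f-f^2)/\vp\le\vp/3$. With $b_0\doteq\frac12-\frac1\pi$ we conclude that
$$B\le\bar B(\vp)\doteq b_0-0.094\,\vp-0.06\,\vp^2+0.235\,\vp^3.$$

The function $\bar B$ is convex on $[0.36,\pi/4]$. It is smaller than $0.152$ at $0.36$ and at $0.56$, and smaller than $0.185$ at $\pi/4$. By (\ref{mB}),
$$m<0.152\cos^2(0.36)<0.134\quad\hbox{if }0.36\le\vp\le0.56,$$
$$m<0.185\cos^2(0.56)<0.134\quad\hbox{if }0.56\le\vp<\pi/4.$$
So (\ref{mlarge}) leaves only the range $0<\vp<0.36$, where $\bar B\le b_0-0.08\vp$.

By (\ref{ode2}), (\ref{tail}) and (\ref{barrier}), $\theta$ increases on $[s_1,L]$. Thus the tangent to $\Gamma_X$ always makes an angle at most $\vp$ with the vertical, and $p\le1/\cos\vp$. Now (\ref{Xpm}) gives
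$$X-\frac12\le\sin^2\vp\,\Big(\frac1{\pi\cos^2\vp}-b_0\Big)-0.08\,\vp\cos^2\vp\le0.182\,\vp^2-0.07\,\vp<0.$$
This contradiction completes the proof. \finish

\section{Proof of Theorem~\ref{t2}}

\noindent{\bf 1.} Since $R<1/2\le b/2$, the families $(E_a^*)$ are well defined slicings. By Proposition~\ref{half}, their cost is $2c(b/2)=J$.

For the lower bound it suffices to consider a monotone slicing $E_a=\{0<x<\psi_a(y)\}$ of $V$. Call a slice {\it long} if $\psi_a$ takes both values $0$ and $b$ on $]0,1[$. Call it {\it short} if $\psi_a(0+)>0$ and $\psi_a(1-)<b$. A long slice and a short one are never nested, so at least one of the two kinds is absent.

\step2 Assume that there are no long slices. Let $a'$ be the supremum of the values $a\le b/2$ such that $\psi_a<b$ on $]0,1[$. For $a<a'$ we have $P(E_a;V)=P(E_a;S)$. For $a'<a<b/2$, the complement $V\setminus E_a$ has no trace on the top side or on the left side. The isoperimetric inequality in a quadrant then gives $P(E_a;V)\ge\sqrt{\pi(b-a)}>\sqrt{\pi a}$. By (\ref{incr}),
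$$\int_0^{b/2}P(E_a;V)\,da\ge c(a')+\int_{a'}^{b/2}\sqrt{\pi(b-a)}\,da\ge c(b/2).$$
Equality requires $a'=b/2$. By Proposition~\ref{half}, it then requires $E_a=E_a^*$ for $a\le b/2$.

The sets $V\setminus E_{b-a}$, rotated by $\pi$, also form a monotone slicing without long slices. So the same argument applies to the second half. The total cost is at least $J$, with equality only for the monotone family $(E_a^*)$.

\step3 Assume that there are no short slices. Reflecting across the bisector of the angle at $A$ exchanges the two kinds of slices. If $b=1$, we are back in step 2. If $b>1$, the argument of step 2 bounds the cost from below by $2c_b(b/2)$, since (\ref{incr}) is invariant under scaling.

We claim that $c_b(b/2)>c(b/2)$. Otherwise the operation $F\mapsto\widetilde F$ of Lemma~\ref{scal} would turn a monotone minimizer for $c_b(b/2)$ into one for $c(b/2)$, preserving a.e.\ perimeter. The latter minimizer has vertical slices for $R<a<b/2$, and for these (\ref{strict}) is strict. This proves the claim, and (\ref{J}).

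\step4 Let $(E_a)$ be any optimal slicing. The two rearrangements of Section 2 preserve a.e.\ perimeter. They produce the monotone family $(E_a^*)$, possibly reflected across a diagonal if $b=1$.

Each curve of this family is either a segment parallel to a side, or a $\mathcal C^1$ curve whose tangent is neither horizontal nor vertical inside $V$. The equality case of Lemma~\ref{rearr} thus applies to both rearrangements. For a.e.\ $a$, and hence for every $a$ by continuity in $L^1$, the set $E_a$ is the image of the rearranged set under a composition of reflections across the two axes of $V$.

The four images of a curved slice are distinct, and so are the two images of a straight one. By continuity, the choice of image is constant on each of the intervals $]0,R[$, $[R,b-R]$ and $]b-R,b[$, and the choices match at the endpoints. Up to a symmetry of $V$, this leaves the two families described in Section 1. \finish

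\section{Proof of Theorem~\ref{t3}}

\noindent{\bf 1.} Given a motion $\Omega$, let $F(t)=V\setminus\Omega(t)$. The measure $D_t{\bf 1}_F$ equals $-\nu_0\,\mathcal H^2$ on $\partial^*\Omega$. Hence, for a.e.\ $t_1<t_2$,
\begin{equation}\label{area}
\int_{\partial^*\Omega\,\cap\,(]t_1,t_2[\times V)}\Big(-\nu_0+\sqrt{\nu_1^2+\nu_2^2}\Big)d\mathcal H^2=|F(t_2)|-|F(t_1)|+\int_{t_1}^{t_2}P(F(t);V)\,dt.
\end{equation}

For the upper bound we run through an optimal slicing at a suitable speed, in the manner of \cite[Theorem 3.1]{BMS}. Its perimeters are bounded. For large $M$ set $F(t)=E^*_{a(t)}$, where $dt=da/(M-P(E_a^*;V))$. Then $\nu_0\le0$, so the integrand in (\ref{area}) is nonnegative, and the right hand side equals $M(t_2-t_1)$. This motion is admissible, and
\begin{equation}\label{Tup}
T(M)\le\int_0^b\frac{da}{M-P(E^*_a;V)}=\frac bM+\frac J{M^2}+O(M^{-3}).
\end{equation}

\step2 Let $\Omega_n$ be as in the statement, with eradication times $T_n$. Set $F_n(a)=V\setminus\Omega_n(a/M_n)$ and $\delta_n=M_nT_n-b$. From (\ref{adm}) and (\ref{area}) we obtain
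\begin{equation}\label{est}
\int_0^bP(F_n(a);V)\,da\le M_n\delta_n,\qquad a-\delta_n\le|F_n(a)|\le a\quad\hbox{for a.e. }a.
\end{equation}
By (\ref{Tup}), $M_n\delta_n\le J+o(1)$. In particular $\delta_n\to0$.

The integrand in (\ref{adm}) is at least $\max\{-\nu_0,0\}$. Over the whole motion, the positive part of $D_a{\bf 1}_{F_n}$ thus has mass at most $M_nT_n$. Its total signed mass is $b$, so the negative part has mass at most $\delta_n$.

\step3 The functions ${\bf 1}_{F_n}$ are therefore bounded in $BV(]0,b[\times V)$. Any subsequence has a further subsequence converging in $L^1$. The limit is a family $(E_a)$ which increases with $a$ and satisfies $|E_a|=a$; that is, a slicing. By Theorem~\ref{t2}, lower semicontinuity and (\ref{est}),
$$J\le\int_0^bP(E_a;V)\,da\le\liminf_{n\to\infty}M_n\delta_n\le\limsup_{n\to\infty}M_n\delta_n\le J.$$
Hence $M_n\delta_n\to J$, which is (\ref{TM}), and the limit slicing is optimal. \finish

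\section{Concluding remarks}

For rectangles in the limit $M\to\infty$, the structure assumed in \cite{BMS} turns out to be a consequence of optimality. Each curved slice is one circular arc, possibly followed by one free arc, and no rougher family has a lower cost.

Two questions remain open here. The first is to find the optimal motions for a fixed finite $M$. These need not be nested, and one must exclude that a vertex is cleared and then contaminated again. The second is to treat other polygons. The pairing in Lemma~\ref{pair} uses only the balance law and the properties of $\kappa$ in Lemma~\ref{obst}(iii). The reduction to monotone sets, on the other hand, depends on the product structure of the rectangle.

\end{document}
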